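\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}

\title{A vector minmax theorem in logarithmic time for finite controlled Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A player and an adversary control a Markov chain with finitely many
states and actions and with vector rewards, and both observe the play.
We prove a minmax theorem that needs neither convexity nor ergodicity:
when stage $n$ is given weight $1/n$, every continuous function of the
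running average reward has a uniform value. Hence each closed target
and initial state determine a number $\alpha$ such that, in expectation
and up to an arbitrarily small error, the player can keep the average
near the target for a logarithmic fraction $\alpha$ of the time, and the
adversary can keep it away for a fraction $1-\alpha$. For irreducible
chains these guarantees hold almost surely, and $\alpha=1$ exactly when
the target is approachable. The theorem is false for the weights
$n^{\omega-1}$, for every $\omega>0$. The proof combines reservoir
sampling with a logarithmic Mertens--Neyman theorem for games whose
data are semialgebraic functions of time.
\end{abstract}

\noindent\textbf{Key words:} controlled Markov chains, Blackwell
approachability, uniform value, logarithmic density, two time scales,
reservoir sampling

\section{Introduction}

A controller who faces an unknown disturbance needs to know what can be
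promised in the worst case. With one objective the answer is a single
number. Mertens and Neyman~\cite{mn} showed that every finite zero sum
stochastic game has a \textit{uniform value}: each side can secure it,
up to a small error, with one strategy that works for all long horizons.
For a vector of objectives Blackwell~\cite{blackwell} offered an
alternative in its place. Either the player can drive the running
average reward $x_n$ to a given target, or the adversary can eventually
keep it at a positive distance. He proved this for convex targets in
repeated games. Shimkin and Shwartz~\cite{shimkin} carried it over to
controlled Markov chains under a recurrence hypothesis. For ergodic
chains and convex targets, Kamal~\cite{kamal} gave a two time scale
scheme in which stationary strategies are held for prescribed spans of
the re--scaled time $t(n)=1+\frac12+\dots+\frac1n$, and he listed
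non--convex targets as a direction for further work.

Outside this setting the alternative is false. Blackwell himself gave a
non--convex counterexample. Without recurrence, one random transition to
either of two absorbing states is enough to defeat it; see Flesch,
Laraki and Perchet~\cite{flp} for subtler failures. Later work has gone
in two directions. The first describes what one side can achieve. Thus
Hou~\cite{hou} and Spinat~\cite{spinat} characterized the approachable
closed sets of a repeated game, and Milman~\cite{milman} gave conditions
for stochastic games in terms of scalarized values. The second lets
strategies depend on the horizon. This restores determinacy in repeated
games (Vieille~\cite{vieille}), and has been pursued for absorbing
games~\cite{flp} and for payoffs that depend on past
frequencies~\cite{abdou}. Neither direction gives a quantity that both
sides can secure for all long horizons at once, as the scalar theorem
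does.

We show that such a quantity exists for every finite, fully observed
chain, provided that performance is itself measured in the re--scaled
time. For every continuous $f$, the game with payoff
\[
\frac1{\log N}\sum_{n\le N}\frac{f(x_n)}n
\]
has a uniform value (Theorem~\ref{main}). Nothing is assumed about the
transition kernel, and $f$ need be neither convex nor concave. The same
holds for continuous functionals of the whole re--scaled reward path.
For rational data and a computable Lipschitz $f$, the value can be
computed to any precision.

For a closed target $D$, Blackwell's alternative is thereby replaced by
a number $\alpha_D(\theta)\in[0,1]$. It is the expected logarithmic
density of the stages at which $x_n$ is near $D$, under optimal play
from the state $\theta$ (Corollary~\ref{targets}). If the chain is
irreducible under all stationary strategies, then $\alpha_D=1$ if and
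only if $D$ is approachable in the usual almost sure sense
(Theorem~\ref{tauber}). The logarithmic weights cannot be replaced by
equal weights, or by $n^{\omega-1}$ for any $\omega>0$, even in a
$2\times2$ repeated game (Theorem~\ref{sharp}). Note that Borel
determinacy~\cite{martin,maitra} already gives one value for the lower
limit of the averages and another for the upper limit, whatever the
weights. What we prove is that for logarithmic weights the two coincide,
and can be secured uniformly in the horizon.

The difficulty is that the pair $(\theta_n,x_n)$ ranges over a continuum
and has time dependent dynamics. Games with a compact state space need
not have a uniform value~\cite{ziliotto}. Rounding $x_n$ to the nearest
point of a fixed grid freezes it, since its increments tend to zero.
Without ergodicity the usual averaging of the fast variable $\theta_n$
is also unavailable. We instead replace $x_n$ by the mean of a random
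sample of past rewards of fixed size. This gives a \emph{finite} game
whose kernel is a polynomial in the step size. We then prove that every
finite game whose data are semialgebraic in the step size has a uniform
value in logarithmic time (Theorem~\ref{varying}).

Several tools are borrowed. Semialgebraic methods entered stochastic
games with Bewley and Kohlberg~\cite{bk}. Solan~\cite{solan} and
Neyman~\cite{neyman} studied families of games whose kernel depends on a
parameter that stays fixed during play. Bolte, Gaubert and
Vigeral~\cite{bgv} obtained uniform values by approximation with
definable games. The credit scheme of Section~\ref{tv} is that
of~\cite{mn}, adapted to a kernel that moves. The sample is maintained
by reservoir sampling~\cite{vitter}, whose robustness to adaptive inputs
was studied by Ben-Eliezer and Yogev~\cite{bey}. Logarithmic averaging
has a classical precedent in the study of the sign of a random
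walk~\cite{erdos}.

Section~\ref{basic} fixes the model and the criterion. Section~\ref{tv}
treats finite games that vary with time, and Section~\ref{mm} deduces
the minmax theorem. Section~\ref{irr} specializes to irreducible chains,
and Section~\ref{other} rules out the other power weights.
Section~\ref{conclusion} lists some questions left open.

\section{Basic setup}
\label{basic}

\emph{The model.}\ \ The state space $S$ and the action spaces $U^p$,
$U^a$ are finite. At stage $n=0,1,\dots$ the chain is in state
$\theta_n$. The player chooses $u_n\in U^p$ and the adversary
simultaneously chooses $v_n\in U^a$. The reward is
$\kappa_n:=\kappa(\theta_n,u_n,v_n)\in\R^d$, and $\theta_{n+1}$ is drawn
from $p(\cdot|\theta_n,u_n,v_n)$. Both sides observe the states and the
past actions. A \emph{strategy} assigns a mixed action to every history.
It is \emph{stationary} if it depends only on the current state. We may
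also let a side use private random variables, since by Kuhn's theorem
the result is equivalent to a strategy in the above sense.

Let $K$ be the convex hull of the rewards. We choose units so that $K$
has Euclidean diameter at most $1$. Put
\[
a_n:=\frac1{n+1},\qquad t(n):=\sum_{k=0}^{n-1}a_k .
\]
The running average obeys $x_{n+1}=x_n+a_n(\kappa_n-x_n)$. We shall also
start the game at a stage $m\ge0$ from an arbitrary position
$(\theta_m,x_m)\in S\times K$.

\emph{Logarithmic averages.}\ \ For a bounded real sequence $g=(g_n)$
and $m<N$, let
\[
A_{m,N}[g]:=\frac1{t(N)-t(m)}\sum_{n=m}^{N-1}a_ng_n .
\]
If $g$ is the indicator of a set of stages, the lower and upper limits
of $A_{0,N}[g]$ are the lower and upper \emph{logarithmic densities} of
that set.

\emph{Securing a payoff.}\ \ Consider a game started at stage $m$ from a
given position, with bounded scalar stage payoffs $g_n$. A strategy of
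the player \emph{secures $c$ after time $T$} if, against every strategy
of the adversary,
\begin{gather}
\E\,A_{m,N}[g]\ge c\quad\text{whenever } t(N)-t(m)\ge T,\label{sec1}\\
\E\liminf_{N\to\infty}A_{m,N}[g]\ge c.\label{sec2}
\end{gather}
For the adversary, replace `$\ge c$' by `$\le c$' and $\liminf$ by
$\limsup$. Playing two such strategies against each other shows that
\begin{equation}
\label{compare}
\text{if the player secures $c$ and the adversary secures $c'$, then } c\le c'.
\end{equation}

\emph{Main goal.}\ \ We seek a \emph{uniform value}, that is, a number
$V$ such that for every $\eps>0$ the player can secure $V-\eps$ and the
adversary can secure $V+\eps$, each after some finite time.

\emph{Notation.}\ \ We write $\val[\,\cdot\,]$ for the value of a matrix
game indexed by $(u,v)\in U^p\times U^a$ in which the player maximizes.
A \emph{target} is a nonempty closed set $D\subset K$. For $\rho>0$ put
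\[
D_\rho:=\{x\in K:\dist(x,D)\le\rho\},\qquad
f_\rho(x):=\max\{0,\,1-\dist(x,D)/\rho\}.
\]

\section{A result for time varying chains}
\label{tv}

Let $Z$ be a finite set. For $a\in(0,1]$ let $q_a(z'|z,u,v)$ be a
transition kernel on $Z$ and let $R_a(z,u,v)\in[0,1]$ be a payoff.
Throughout this section every entry of $q_a$ and $R_a$ is assumed to be
a semialgebraic function of $a$. We study the fully observed game which
at stage $n$ uses the kernel $q_{a_n}$ and pays
$r_n:=R_{a_n}(z_n,u_n,v_n)$. Transitions of probability $1$, $n^{-1/2}$,
$n^{-1}$ and $n^{-2}$ in order of magnitude may thus all be present. Let
$\mathcal F_n$ be generated by the history up to and including $z_n$.

We use two standard facts~\cite{bcr}. First, a set described by a first
order formula in semialgebraic data is semialgebraic. Second, a
semialgebraic function on $(0,1)$ is monotone near $0$, and there it
either vanishes identically or is asymptotic to $ca^k$ with $c\ne0$ and
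$k$ rational. In particular $q_0:=\lim_{a\to0}q_a$ exists.

\emph{The frozen games.}\ \ For $a\in(0,1]$ and $\delta\in(0,1)$, let
$w(a,\delta)\in[0,1]^Z$ be the solution of Shapley's
equation~\cite{shapley}
\begin{equation}
\label{shap}
w(z)=\val\Big[a\delta R_a(z,u,v)+(1-a\delta)\sum_{z'}q_a(z'|z,u,v)w(z')\Big].
\end{equation}
It exists and is unique because the right side is a contraction. The
parameter $\delta$ is a discount rate per unit of re--scaled time.

\begin{lemma}
\label{frozen}
There are $W\in[0,1]^Z$, $\beta\in(0,1/2]$, $M\ge1$ and
$\delta_0\in(0,1)$ such that, for all $\delta\le\delta_0$, each
coordinate of $a\mapsto w(a,\delta)$ is monotone on $(0,\delta^M]$, and
\[
\|w(a,\delta)-W\|_\infty\le\delta^\beta\qquad\text{for } a\in(0,\delta^M].
\]
Moreover,
\begin{equation}
\label{harm}
W(z)=\val\Big[\sum_{z'}q_0(z'|z,u,v)W(z')\Big].
\end{equation}
\end{lemma}

\begin{proof}
Equation (\ref{shap}) is a first order condition, so $w$ is
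semialgebraic. It is bounded, so $w(0,\delta):=\lim_{a\to0}w(a,\delta)$
exists and is a bounded semialgebraic function of $\delta$. Hence
$W:=\lim_{\delta\to0}w(0,\delta)$ exists, and for some $\beta\in(0,1/2]$
we have $\|w(0,\delta)-W\|_\infty\le\delta^{2\beta}$ for small $\delta$.

Let $b(\delta)$ be the supremum of those $b\in(0,1]$ such that, on
$(0,b]$, each coordinate of $w(\cdot,\delta)$ is monotone and within
$\delta$ of its limit. The function $b(\cdot)$ is positive and
semialgebraic. So for some $M\ge1$ we have $b(\delta)>\delta^M$ for
small $\delta$. Since $\delta+\delta^{2\beta}\le\delta^\beta$ for small
$\delta$, the first assertion follows. For (\ref{harm}), let $a\to0$ and
then $\delta\to0$ in (\ref{shap}).
\end{proof}

We say that the player \emph{uses the rate $\delta$} at stage $n$ if he
plays a mixed action that is optimal in the matrix game (\ref{shap})
with $a=a_n$, $z=z_n$ and $w=w(a_n,\delta)$. Put $C:=2|Z|+2$.

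\begin{lemma}
\label{epoch}
Let $\delta\le\delta_0$, let $k<l$ be stages with $a_k\le\delta^M$, and
let $L:=t(l)-t(k)$. If the player uses the rate $\delta$ at stages
$k,\dots,l-1$, then against every strategy of the adversary
\[
\E\Big[W(z_l)-W(z_k)+\delta\sum_{n=k}^{l-1}a_n\big(r_n-W(z_l)\big)\,\Big|\,\mathcal F_k\Big]
\ge-C\delta^\beta-(\delta L)^2 .
\]
\end{lemma}

\begin{proof}
Write $w_n:=w(a_n,\delta)$ and $P_n:=\prod_{j=k}^{n-1}(1-\delta a_j)$. By
(\ref{shap}),
\[
w_n(z_n)\le\E\big[\delta a_nr_n+(1-\delta a_n)w_{n+1}(z_{n+1})\,\big|\,\mathcal F_n\big]
+\|w_{n+1}-w_n\|_\infty .
\]
Multiply by $P_n$ and sum. As $P_n\le1$ and $r_n\ge0$, this gives
\[
w_k(z_k)\le\E\Big[\delta\sum_{n=k}^{l-1}a_nr_n+P_lw_l(z_l)\,\Big|\,\mathcal F_k\Big]
+\sum_{n=k}^{l-1}\|w_{n+1}-w_n\|_\infty .
\]
By the monotonicity in Lemma~\ref{frozen}, the last sum is at most
$\sum_z|w_l(z)-w_k(z)|\le2|Z|\delta^\beta$. Replacing $w_k$ and $w_l$ by
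$W$ costs a further $2\delta^\beta$. It remains to use $0\le W\le1$ and
$P_l\le e^{-\delta L}\le1-\delta L+(\delta L)^2$.
\end{proof}

\emph{The strategy.}\ \ Fix $\eps\in(0,1/40]$. For $s\ge1$ put
$\delta(s):=s^{-1-\beta}$ and $\varphi(s):=s^{-\beta}/\beta$, so that
$\varphi'(s)=-\delta(s)$. Choose $s_*$ so large that
\begin{equation}
\label{sstar}
\eps s_*\ge1,\qquad\delta(s_*)\le\delta_0,\qquad\varphi(s_*)\le\eps,\qquad
Cs_*^{-\beta^2}\le\eps^2/2 .
\end{equation}
Then choose $m_0$ so large that
\begin{equation}
\label{mzero}
\big(s_*+2t(n)\big)^{2M}\le n+1\qquad\text{for all } n\ge m_0 .
\end{equation}
This is where the two time scales separate: $m_0$ exists because every
power of $t(n)$ is $o(n)$.

Let the game start at a stage $m\ge m_0$. The player divides time into
epochs and keeps a \emph{credit}. Put $n_0:=m$ and $s_0:=s_*$. Epoch $i$
starts at stage $n_i$ with credit $s_i$, and the next epoch starts at
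the first stage $n_{i+1}$ for which
\[
L_i:=t(n_{i+1})-t(n_i)\ge\eps s_i .
\]
During epoch $i$ the player uses the rate $\delta_i:=\delta(s_i)$. With
$W_i:=W(z_{n_i})$, he then sets
\[
G_i:=\sum_{n=n_i}^{n_{i+1}-1}a_n(r_n-W_{i+1}),\qquad
s_{i+1}:=\max\{s_*,\ s_i+G_i+10\eps L_i\}.
\]
Since $a_n\le1\le\eps s_i$ and $|G_i|\le L_i$, we have
\begin{equation}
\label{sizes}
\eps s_i\le L_i\le2\eps s_i,\qquad|s_{i+1}-s_i|\le2L_i\le4\eps s_i\le s_i/10 .
\end{equation}
In particular $s_i\le s_*+2(t(n_i)-t(m))$. By (\ref{mzero}),
$a_{n_i}\le s_i^{-2M}\le\delta_i^M$. Thus Lemma~\ref{epoch} applies to
every epoch, conditionally on the history at its start. In the next two
lemmas the player follows this strategy and the adversary is arbitrary.

\begin{lemma}
\label{submart}
The variables $Y_i:=W_i-\varphi(s_i)\in[-\eps,1]$ satisfy
\[
\E[Y_{i+1}-Y_i\,|\,\mathcal F_{n_i}]\ge\eps^2s_i^{-\beta}.
\]
\end{lemma}

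\begin{proof}
For $s\ge0.9s_i$ we have
$\varphi''(s)=(1+\beta)s^{-2-\beta}\le2\delta_i/s_i$. Taylor's formula
and (\ref{sizes}) give
\begin{align*}
\varphi(s_i)-\varphi(s_{i+1})
&\ge\delta_i(s_{i+1}-s_i)-\delta_i(s_{i+1}-s_i)^2/s_i\\
&\ge\delta_i(G_i+10\eps L_i)-8\eps\delta_iL_i .
\end{align*}
By Lemma~\ref{epoch}, therefore,
\[
\E[Y_{i+1}-Y_i\,|\,\mathcal F_{n_i}]\ge2\eps\delta_iL_i-C\delta_i^\beta-(\delta_iL_i)^2 .
\]
Now $\eps s_i^{-\beta}\le\delta_iL_i\le2\eps s_i^{-\beta}$. By
(\ref{sstar}) we have
$C\delta_i^\beta=Cs_i^{-\beta^2}s_i^{-\beta}\le\eps\delta_iL_i/2$. We also
have $s_i^{-\beta}\le1/4$, so $(\delta_iL_i)^2\le\eps\delta_iL_i/2$. What
is left is at least $\eps\delta_iL_i\ge\eps^2s_i^{-\beta}$.
\end{proof}

Let $\nu$ be the number of indices $i\ge0$ with $s_i=s_*$. For
$n_i\le n<n_{i+1}$ put $\hat W_n:=W_{i+1}$.

\begin{lemma}
\label{account}
For every $N>m$, with $\tau:=t(N)-t(m)$,
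\[
A_{m,N}[r]\ge A_{m,N}[\hat W]-12\eps-s_*\nu/\tau .
\]
\end{lemma}

\begin{proof}
If $s_{i+1}>s_*$, then $s_{i+1}-s_i=G_i+10\eps L_i$. If $s_{i+1}=s_*$,
then (\ref{sizes}) gives $L_i\le s_*$, so that
$s_{i+1}-s_i\le0\le G_i+s_*$. Let $j$ satisfy $n_j\le N<n_{j+1}$. Summing
over $i<j$,
\[
0\le s_j-s_0\le\sum_{i<j}G_i+10\eps\tau+s_*(\nu-1).
\]
The remaining stages $n_j,\dots,N-1$ have total weight less than
$\eps s_j\le\eps(s_*+2\tau)$. Hence
$\sum_{n=m}^{N-1}a_n(r_n-\hat W_n)\ge-12\eps\tau-s_*\nu$.
\end{proof}

\begin{theorem}
\label{varying}
Consider a finite game with semialgebraic data $q_a$, $R_a$ as above.
For every $\eps>0$ there are $m_0$ and $T$ such that, from every stage
$m\ge m_0$ and every state $z$, the player can secure $W(z)-\eps$ and the
adversary can secure $W(z)+\eps$ after time $T$. Furthermore, the game
started at stage $0$ has a uniform value from every state.
\end{theorem}

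\begin{proof}
By Lemma~\ref{submart}, $(Y_i)$ is a bounded submartingale and
$\E\sum_is_i^{-\beta}\le2/\eps^2$. Thus $\E\nu\le2s_*^\beta/\eps^2$, and
$s_i\to\infty$ a.s. It follows that $W_i$, and with it $\hat W_n$,
converges a.s.\ to $Y_\infty:=\lim_iY_i$. Since
$\E Y_\infty\ge Y_0\ge W(z)-\eps$, Lemma~\ref{account} gives
\[
\E\liminf_NA_{m,N}[r]\ge W(z)-13\eps .
\]
For fixed $n$, the index $\iota:=\min\{i:n_i>n\}$ is a bounded stopping
time for $(\mathcal F_{n_i})$, and $\hat W_n=W_\iota\ge Y_\iota$. So
$\E\hat W_n\ge W(z)-\eps$. By Lemma~\ref{account} again,
\[
\E\,A_{m,N}[r]\ge W(z)-14\eps\qquad\text{whenever }
t(N)-t(m)\ge2s_*^{1+\beta}/\eps^3 .
\]
As $\eps$ was arbitrary, the claim for the player is proved. Exchanging
the two sides and replacing $R_a$ by $1-R_a$ replaces $w$ by $1-w$ and
$W$ by $1-W$. This proves the claim for the adversary.

For the last assertion, let $W^{(m)}(z)$ be the value of the finite game
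which starts at stage $0$ in state $z$ and pays $W(z_m)$ at stage $m$.
Let $m\ge m_0$. Either side can play optimally in that game and then
switch to the strategy just obtained. The first $m$ stages have
vanishing weight, so this secures $W^{(m)}(z)$ to within $2\eps$. By
(\ref{compare}) the sequence $(W^{(m)}(z))_m$ is Cauchy, and its limit is
the uniform value.
\end{proof}

\section{The minmax theorem}
\label{mm}

We return to the chain of Section~\ref{basic}. It costs nothing to treat
several averages at once, each with its own step size.

\emph{The averages and the payoff.}\ \ Let $\gamma_1,\dots,\gamma_J$ be
semialgebraic functions on $(0,1]$ with $a\le\gamma_j(a)\le1$. Define
$\mathbf x_n=(x_n^1,\dots,x_n^J)\in K^J$ by
\begin{equation}
\label{averages}
x_{n+1}^j=x_n^j+\gamma_j(a_n)(\kappa_n-x_n^j).
\end{equation}
The running average is the case $J=1$, $\gamma_1(a)=a$. The stage payoff
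is $g_n:=g(\theta_n,u_n,v_n,\mathbf x_n)$, where $g$ is continuous in its
last argument. After an affine change we may assume that $0\le g\le1$.

\emph{The sampled game.}\ \ Fix an integer $\ell\ge1$. A \emph{sample} is
an array $\xi=(\xi^{j,i})_{j\le J,\,i\le\ell}$ whose entries belong to
the finite set of rewards. After the actions of stage $n$ have been
chosen, each entry $\xi^{j,i}$ is overwritten by $\kappa_n$ with
probability $\gamma_j(a_n)$. The coins that decide this are independent
of each other, of the past, and of the transition of the chain. Put
\[
y_n^j:=\frac1\ell\sum_{i=1}^\ell\xi_n^{j,i},\qquad
\mathbf y_n:=(y_n^1,\dots,y_n^J)\in K^J .
\]
The \emph{sampled game} has state $z_n=(\theta_n,\xi_n)$ and stage payoff
$r_n=g(\theta_n,u_n,v_n,\mathbf y_n)$. Its state space is finite and its
kernel is a polynomial in the $\gamma_j(a_n)$. So Theorem~\ref{varying}
applies to it.

In this game the actions depend on the sample, so the entries of the
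sample are not independent draws from the past. The next lemma shows
that this does no harm. Let
$e_n:=\|\mathbf y_n-\mathbf x_n\|^2=\sum_j\|y_n^j-x_n^j\|^2$.

\begin{lemma}
\label{track}
There is a constant $C_1$, depending only on $\gamma_1,\dots,\gamma_J$,
such that for every starting stage $m$, all initial values
$\theta_m,\xi_m,\mathbf x_m$ and all strategies in the sampled game,
\[
\E\,A_{m,N}[e]\le\frac J\ell+\frac{C_1}{t(N)-t(m)},\qquad
\limsup_{N\to\infty}A_{m,N}[e]\le\frac J\ell\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Fix $j$ and drop it from the notation. Write $\gamma_n$ for the step size
at stage $n$, and put $h_n:=y_n-x_n$, so that $\|h_n\|\le1$. Let
$\mathcal G_n$ be generated by everything up to and including the actions
of stage $n$. If $I_n^i$ indicates that entry $i$ is overwritten at that
stage, then
\[
h_{n+1}=(1-\gamma_n)h_n+\zeta_n,\qquad
\zeta_n:=\frac1\ell\sum_{i=1}^\ell(I_n^i-\gamma_n)(\kappa_n-\xi_n^i).
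\]
Given $\mathcal G_n$ the summands are independent and centered. Hence
$\E[\zeta_n|\mathcal G_n]=0$ and
$\E[\|\zeta_n\|^2|\mathcal G_n]\le\gamma_n/\ell$. With
$\Delta_n:=\|h_{n+1}\|^2-\E[\|h_{n+1}\|^2|\mathcal G_n]$, we get
\begin{equation}
\label{step}
\gamma_n\|h_n\|^2\le\|h_n\|^2-\|h_{n+1}\|^2+\gamma_n/\ell+\Delta_n .
\end{equation}
The numbers $b_n:=a_n/\gamma_n$ lie in $(0,1]$ and are eventually
monotone, so $c:=1+\sum_{n\ge0}|b_{n+1}-b_n|$ is finite. Multiply
(\ref{step}) by $b_n$ and sum by parts:
\[
\sum_{n=m}^{N-1}a_n\|h_n\|^2\le c+\frac{t(N)-t(m)}\ell+\sum_{n=m}^{N-1}b_n\Delta_n .
\]
Taking expectations and summing over $j$ gives the first bound.

Next, $\|h_{n+1}\|^2$ differs by at most $2\|\zeta_n\|$ from the
$\mathcal G_n$--measurable quantity $\|(1-\gamma_n)h_n\|^2$. Therefore
$\E(b_n\Delta_n)^2\le4b_n^2\gamma_n\le4a_n$. Since
$\sum_na_n/t(n+1)^2<\infty$, the martingale series
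$\sum_nb_n\Delta_n/t(n+1)$ converges a.s. By Kronecker's lemma
$\sum_{n=m}^{N-1}b_n\Delta_n=o(t(N))$ a.s., which gives the second bound.
\end{proof}

Let $\eta>0$. By uniform continuity there is $C_\eta$ such that
\begin{equation}
\label{modulus}
|g(\theta,u,v,\mathbf x)-g(\theta,u,v,\mathbf y)|\le\eta+C_\eta\|\mathbf x-\mathbf y\|^2
\end{equation}
for all arguments. Choose $\ell\ge JC_\eta/\eta$. Let
$W_\eta(\theta,\xi)$ be the vector $W$ of Lemma~\ref{frozen} for the
sampled game with this $\ell$.

\begin{lemma}
\label{transfer}
For every $\eta>0$ there are $m_0$ and $T$ with the following property.
Let the original game start at a stage $m\ge m_0$ from
$(\theta,\mathbf x)$, and let $\xi$ be any sample. Then the player can
secure $W_\eta(\theta,\xi)-4\eta$ and the adversary can secure
$W_\eta(\theta,\xi)+4\eta$ after time $T$.
\end{lemma}

\begin{proof}
Take $m_0$ and $T$ from Theorem~\ref{varying} with $\eps=\eta$, and
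enlarge $T$ so that $T\ge C_1C_\eta/\eta$. The player maintains a sample
privately, starting from $\xi$, and follows a strategy that secures
$W_\eta(\theta,\xi)-\eta$ in the sampled game. A strategy of the
adversary in the original game is a strategy in the sampled game that
ignores the sample. So both that guarantee and Lemma~\ref{track} apply.
By (\ref{modulus}),
\[
A_{m,N}[g]\ge A_{m,N}[r]-\eta-C_\eta A_{m,N}[e].
\]
Now (\ref{sec1}) follows from the first bound of Lemma~\ref{track} and
(\ref{sec2}) from the second. The adversary does the same with a sample
of her own.
\end{proof}

\begin{theorem}
\label{main}
Consider any controlled Markov chain as in Section~\ref{basic}, averages
as in (\ref{averages}), and a continuous payoff $g$. There is a function
$V:S\to\R$ with the following property. For every $\eps>0$ there is $T$
such that, from every stage $m\ge0$ and every position
$(\theta,\mathbf x)$, the player can secure $V(\theta)-\eps$ and the
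adversary can secure $V(\theta)+\eps$ after time $T$. Moreover,
\begin{equation}
\label{harmV}
V(\theta)=\val\Big[\sum_{\theta'}p(\theta'|\theta,u,v)V(\theta')\Big].
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{transfer} with $\eta$ and with $\eta'$ at a common late
stage. By (\ref{compare}),
\[
|W_\eta(\theta,\xi)-W_{\eta'}(\theta,\xi')|\le4\eta+4\eta'
\]
for all samples $\xi,\xi'$ of the respective sizes. Letting $\eta'\to0$,
we obtain a number $V(\theta)$ such that
\begin{equation}
\label{close}
|W_\eta(\theta,\xi)-V(\theta)|\le4\eta\qquad\text{for all $\eta$ and $\xi$}.
\end{equation}
In the sampled game the $\theta$--marginal of $q_0$ is $p$. So
(\ref{harm}) and (\ref{close}) give (\ref{harmV}) as $\eta\to0$.

Fix $\eta=\eps/9$ and take $m_0$ and $T$ from Lemma~\ref{transfer}. If
$m\ge m_0$, each side secures $V(\theta)$ to within $8\eta$. If $m<m_0$,
the player first uses mixed actions that are optimal in (\ref{harmV}),
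which ensures $\E V(\theta_{m_0})\ge V(\theta)$. At stage $m_0$ he
switches to the strategy of Lemma~\ref{transfer}. Since
\[
|A_{m,N}[g]-A_{m_0,N}[g]|\le\frac{t(m_0)}{t(N)-t(m)},
\]
he secures $V(\theta)-9\eta$ after time $T+t(m_0)+t(m_0)/\eta$. The
adversary is treated in the same way.
\end{proof}

\emph{Remark.}\ \ The theorem also solves a game with an unknown
deadline. Suppose that play starts at stage $0$, stops without warning at
an independent random stage $N$, and pays $g_N$. Assume that
$(n+1)\mathbb P(N=n)$ is nonincreasing. Summation by parts writes
$\E g_N$ as a convex combination of the numbers $\E A_{0,k}[g]$, in which
the terms with $t(k)<T$ have total weight at most $T\,\mathbb P(N=0)$. So
for $0\le g\le1$, one pair of strategies guarantees $V(\theta)$ to within
$2\eps$ under every such law with $\mathbb P(N=0)\le\eps/T$.

\emph{Arbitrary targets.}\ \ For a target $D$, let $V_\rho$ be the value
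given by Theorem~\ref{main} for the payoff $f_\rho(x_n)$. It is
nondecreasing in $\rho$, so we may define
\[
\alpha_D(\theta):=\lim_{\rho\to0}V_\rho(\theta)\in[0,1].
\]

\begin{corollary}
\label{targets}
Let $D$ be a target and let $\eps>0$. Take $\one\{x_n\in D_\rho\}$ as the
stage payoff.
\begin{itemize}
\item[(a)] For every $\rho>0$ the player can secure
$\alpha_D(\theta)-\eps$.
\item[(b)] For some $\rho>0$ the adversary can secure
$\alpha_D(\theta)+\eps$.
\end{itemize}
In both cases the time required can be chosen independently of the
starting stage and position.
\end{corollary}

\begin{proof}
For (a), note that $\one_{D_\rho}\ge f_\rho$ and $V_\rho\ge\alpha_D$. For
(b), choose $\rho'$ with $V_{\rho'}\le\alpha_D+\eps/3$ on $S$, and put
$\rho:=\eps\rho'/3$. Then $\one_{D_\rho}\le f_{\rho'}+\eps/3$. Apply
Theorem~\ref{main} to $f_{\rho'}$ with error $\eps/3$.
\end{proof}

\emph{Functionals of the path.}\ \ Let $\mathcal X$ be the set of
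Lipschitz maps $X:[0,1]\to\R^d$ with $X(0)=0$ and $X'\in K$ almost
everywhere. It is compact in the uniform norm. For $n\ge1$, let
$X_n\in\mathcal X$ be the linear interpolation of the values
$X_n(k/n)=n^{-1}\sum_{i<k}\kappa_i$, and let $X_0\in\mathcal X$ be
arbitrary. Thus $x_n=X_n(1)$. The average over the latest half of the
play and the largest drawdown of a coordinate are other continuous
functions of $X_n$.

\begin{corollary}
\label{paths}
For every continuous $F:S\times U^p\times U^a\times\mathcal X\to\R$, the
game started at stage $0$ with stage payoff $F(\theta_n,u_n,v_n,X_n)$ has
a uniform value.
\end{corollary}

\begin{proof}
Put $\mu_j(X):=\int_0^1jc^{j-1}X'(c)\,\mathrm dc\in K$ for $j\ge1$.
Integration by parts shows that the $\mu_j$ are continuous. They separate
the points of $\mathcal X$, because polynomials are dense in $L^2[0,1]$.
By the Stone--Weierstrass theorem, $F$ is a uniform limit of continuous
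functions of $(\theta,u,v)$ and finitely many $\mu_j(X)$. Now
\[
\mu_j(X_n)=n^{-j}\sum_{k<n}\big((k+1)^j-k^j\big)\kappa_k
\]
obeys (\ref{averages}) with $\gamma_j(a)=1-(1-a)^j$. So each approximating
payoff has a uniform value by Theorem~\ref{main}. By (\ref{compare})
these values form a Cauchy sequence, and its limit is a uniform value for
$F$.
\end{proof}

\begin{corollary}
\label{compute}
Suppose that $p$ and $\kappa$ are rational. Let the payoff
$g(\theta,u,v,x)$ be Lipschitz in the running average $x$ with a known
constant, and computable to any precision at rational points. Then $V$
can be computed to any precision.
\end{corollary}

\begin{proof}
Our normalizations can be made by rational changes of scale. Given a
rational $\eta$, the Lipschitz constant yields $C_\eta$ and $\ell$. Round
the finitely many payoffs of the sampled game to rationals in $[0,1]$,
with error at most $\eta$. By (\ref{shap}) this changes $w$, and hence
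$W_\eta$, by at most $\eta$. The vector
$\lim_{\delta\to0}\lim_{a\to0}w(a,\delta)$ is now defined by an explicit
first order formula with rational coefficients. Tarski's decision
procedure and bisection locate it to within $\eta$. By (\ref{close}) this
determines $V$ to within $6\eta$.
\end{proof}

\section{Almost sure guarantees}
\label{irr}

We now relate $\alpha_D$ to approachability in the setting
of~\cite{kamal}. The following hypothesis is in force in this section
only.

\begin{assumption}
\label{ergodic}
Under every pair of stationary strategies the chain $(\theta_n)$ is
irreducible.
\end{assumption}

Call $D$ \emph{approachable} if the player has a strategy under which
$\dist(x_n,D)\to0$ a.s., against every strategy of the adversary and
from every initial state.

\begin{proposition}
\label{as}
Under Assumption~\ref{ergodic}, $\alpha_D$ does not depend on the state,
and the following hold.
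\begin{itemize}
\item[(a)] The player has a strategy such that, against every adversary,
a.s.\ the set $\{n:x_n\in D_\rho\}$ has lower logarithmic density at
least $\alpha_D$ for all $\rho>0$.
\item[(b)] For every $\eps>0$ there are $\rho>0$ and a strategy of the
adversary such that, against every player, a.s.\ this set has upper
logarithmic density at most $\alpha_D+\eps$.
\end{itemize}
\end{proposition}

\begin{proof}
If both sides use stationary strategies that are optimal in
(\ref{harmV}), then $V_\rho$ is a harmonic function of a finite
irreducible chain. So $V_\rho$ is constant, and hence so is $\alpha_D$.

Cut the stages into consecutive deterministic windows, the $k$th having
re--scaled length between $k$ and $k+1$. Let $T_i$ be the time given by
Corollary~\ref{targets}(a) for $\eps=\rho=1/i$. Let $i(k)$ be the largest
$i\le k$ with $T_i\le k$. It exists for large $k$ and tends to infinity.
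At the start of window $k$ the player restarts the strategy for the index
$i(k)$. Let $\Sigma_k$ be the sum of $a_n\one\{x_n\in D_{1/i(k)}\}$ over
this window. Given the past, its expectation is at least
$\alpha_D-1/i(k)$ times the length of the window.

The differences between the $\Sigma_k$ and these conditional expectations
are martingale differences bounded by $k+1$. Since
$\sum_k(k+1)^2/k^4<\infty$, their partial sums are $o(k^2)$ a.s. The
first $k$ windows have total length at least $k^2/2$, and one incomplete
window is negligible in comparison. This proves (a). For (b), the
adversary restarts the strategy of Corollary~\ref{targets}(b) in every
window, and the same argument applies.
\end{proof}

To show that $\alpha_D=1$ implies approachability, we find inside $D$ a
set that satisfies Blackwell's condition. This follows the pattern known
for repeated games~\cite{hou,spinat,aqs}.

\emph{The scalarized games.}\ \ By a theorem of Hoffman and
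Karp~\cite{hk}, Assumption~\ref{ergodic} provides for each
$\lambda\in\R^d$ a number $H(\lambda)$ and a function $\psi_\lambda$ on
$S$ with the following property. For each $\theta$, the matrix game
\[
\langle\lambda,\kappa(\theta,u,v)\rangle+\sum_{\theta'}p(\theta'|\theta,u,v)\psi_\lambda(\theta'),
\]
in which the player now \emph{minimizes}, has value
$H(\lambda)+\psi_\lambda(\theta)$. Let $\pi^p_\lambda$ and
$\pi^a_\lambda$ be stationary strategies optimal in these games. Then
\begin{equation}
\label{poisson}
\sum_{k<n}\big(\langle\lambda,\kappa_k\rangle-H(\lambda)\big)+\psi_\lambda(\theta_n)
\end{equation}
is a supermartingale while the player uses $\pi^p_\lambda$, and a
submartingale while the adversary uses $\pi^a_\lambda$.

When both are used it is a martingale. It follows that
$H(\lambda)\in\langle\lambda,K\rangle$, so each summand is at most
$\|\lambda\|$ in absolute value. Normalize $\psi_\lambda$ to vanish at a
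fixed state, and stop the martingale on reaching that state. This gives
$|\psi_\lambda|\le C_2\|\lambda\|$, where $C_2$ bounds the mean hitting
times. Such a bound exists because these times are continuous on the
compact set of stationary pairs.

\emph{The set $B$.}\ \ Start at stage $m$ from $(\theta,x)$. Let
$c_{m,T}(\theta,x)$ be the value of the finite game in which the player
minimizes
\[
\E\sum_{n\ge m:\ t(n)-t(m)<T}a_n\dist(x_n,D).
\]
Along a given sequence of states and actions, a change of $x$ is passed
on to $x_n$ with the factor $\prod_{k=m}^{n-1}(1-a_k)$. These factors,
weighted by $a_n$, sum to at most $1$. So $c_{m,T}(\theta,\cdot)$ is
$1$--Lipschitz. It is also nonnegative and nondecreasing in $T$. Define
the closed set
\[
B:=\Big\{x\in K:\ \liminf_{m\to\infty}\min_\theta c_{m,T}(\theta,x)=0\text{ for all } T\Big\}.
\]
These properties and a finite covering give the following fact.
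\begin{itemize}
\item[$(*)$] If $E\subset K$ is compact and disjoint from $B$, there are
$T$ and $c_0>0$ such that $c_{m,T}\ge c_0$ on $S\times E$ for all large
$m$.
\end{itemize}

\begin{lemma}
\label{nonempty}
We have $B\subset D$. If $\alpha_D=1$, then $B\ne\emptyset$.
\end{lemma}

\begin{proof}
Suppose that $\dist(x,D)=2T>0$. Since $\|x_n-x_m\|\le t(n)-t(m)$, we have
$c_{m,T}(\theta,x)\ge T^2$, so $x\notin B$.

If $B$ is empty, apply $(*)$ with $E=K$. From some stage on, the
adversary can force an expected cost of at least $c_0$ in each of a
succession of windows of re--scaled length at most $T+1$. Then
$\liminf_N\E A_{0,N}[\dist(x_n,D)]\ge c_0/(T+1)$. But if $\alpha_D=1$,
the strategy of Proposition~\ref{as}(a) makes these bounded averages tend
to zero a.s. This is a contradiction.
\end{proof}

\begin{lemma}
\label{bset}
Let $x\in K$, let $y$ be a point of $B$ nearest to $x$, and let
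$\lambda:=x-y$. Then $H(\lambda)\le\langle\lambda,y\rangle$.
\end{lemma}

\begin{proof}
Suppose that $H(\lambda)-\langle\lambda,y\rangle=2c>0$. Then $c\le1/2$.
Start at a late stage $m$ from $(\theta,y)$, and let the adversary use
$\pi^a_\lambda$ until stage $l:=\lceil m/(1-c)\rceil$. We have
$x_l=y+\sigma(\bar\kappa-y)$, where $\bar\kappa$ is the mean of
$\kappa_m,\dots,\kappa_{l-1}$ and $\sigma:=(l-m)/l\to c$ as $m\to\infty$.

Apply Azuma's inequality to the submartingale (\ref{poisson}). For all
large $m$ it gives $\langle\lambda,\bar\kappa-y\rangle\ge c$ with
probability at least $1/2$, whatever the player does. On this event, for
large $m$,
\[
\|x_l-x\|^2\le\|\lambda\|^2-2\sigma c+\sigma^2\le\|\lambda\|^2-c^2/2 .
\]
The points of $K$ that satisfy this last bound form a compact set $E$
disjoint from $B$. Take $T$ and $c_0$ from $(*)$, and let the adversary
play optimally for $c_{l,T}$ from stage $l$. For large $m$ we have
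$t(l)-t(m)\le1$, and therefore $c_{m,T+1}(\theta,y)\ge c_0/2$ for every
$\theta$. This contradicts $y\in B$.
\end{proof}

\begin{theorem}
\label{tauber}
Under Assumption~\ref{ergodic}, a target $D$ is approachable if and only
if $\alpha_D=1$.
\end{theorem}

\begin{proof}
If $\alpha_D<1$, then Proposition~\ref{as}(b) shows that $D$ is not
approachable. Let $\alpha_D=1$. By Lemma~\ref{nonempty} it suffices to
approach the nonempty set $B$. We do so by Blackwell's rule, holding
stationary strategies over blocks in the manner of~\cite{shimkin,kamal}.

At stage $k^2$, let $y_k$ be a point of $B$ nearest to $x_{k^2}$ and put
$\lambda_k:=x_{k^2}-y_k$. The player holds $\pi^p_{\lambda_k}$ until
stage $(k+1)^2$. Let $\bar\kappa_k$ be the mean reward over this block,
and let $\sigma_k:=(2k+1)/(k+1)^2$. Then
\[
\|\lambda_{k+1}\|\le\|x_{(k+1)^2}-y_k\|
=\|(1-\sigma_k)\lambda_k+\sigma_k(\bar\kappa_k-y_k)\| .
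\]
Write $\E_k$ for expectation given the history at stage $k^2$. By
(\ref{poisson}) and Lemma~\ref{bset},
$\E_k\langle\lambda_k,\bar\kappa_k-y_k\rangle\le2C_2/(2k+1)$. Hence
\[
\E_k\|\lambda_{k+1}\|^2\le(1-\sigma_k)\|\lambda_k\|^2+\frac{4C_2+4}{(k+1)^2}.
\]
The last term is summable. By the supermartingale convergence theorem,
a.s.\ $\|\lambda_k\|^2$ converges and
$\sum_k\sigma_k\|\lambda_k\|^2<\infty$. As $\sum_k\sigma_k=\infty$, the
limit is zero. Within block $k$ the average moves by at most $\sigma_k$,
so $\dist(x_n,B)\to0$ a.s.
\end{proof}

\emph{Remark.}\ \ For convex $D$ this recovers the classical alternative.
If the inequality of Lemma~\ref{bset} holds with $D$ in place of $B$,
the proof above shows that $D$ is approachable. If it fails for some
$\lambda$, then $\pi^a_\lambda$ ensures a.s.\ that
$\liminf_n\langle\lambda,x_n\rangle\ge H(\lambda)>\max_{y\in D}\langle\lambda,y\rangle$,
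and so $\alpha_D=0$.

\section{Failure on other time scales}
\label{other}

For $\omega>0$ put
\[
A_N^\omega[g]:=\sum_{n<N}(n+1)^{\omega-1}g_n\Big/\sum_{n<N}(n+1)^{\omega-1}.
\]
The ordinary average is $\omega=1$, and the logarithmic average
corresponds to $\omega=0$.

\emph{The example.}\ \ We use, up to a linear change of coordinates, the
game of Blackwell's counterexample~\cite{blackwell}, with a different
target. There is one state, $u,v\in\{0,1\}$, and the reward is
$(uv,\,u(1-v))$. The normalization of the diameter plays no role here.
Write $x=(x',x'')$. For an integer $\Lambda\ge36$, let
$\rho:=\Lambda^{-3}/2$ and $D:=D'\cup D''$, where
\begin{align*}
D'&:=\{x\in K:\ x'+x''\ge1/2,\ x'\ge\Lambda^{-3}\},\\
D''&:=\{x\in K:\ x'+x''\le\Lambda^{-1},\ x''\ge\Lambda^{-3}\}.
\end{align*}

\begin{lemma}
\label{explayer}
Let $N_i:=(3\Lambda^2)^i$. The player can ensure that $x_n\in D$ whenever
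$N_i/\Lambda\le n\le N_i$ and $i\ge1$.
\end{lemma}

\begin{proof}
From stage $N_{i-1}$ he plays $u=1$ until stage $k:=3N_{i-1}$. Then
$x_k'+x_k''\ge2/3$. If $x_k'\ge1/3$, he continues with $u=1$ until stage
$N_i=\Lambda^2k$. Meanwhile $x_n'+x_n''\ge2/3$ and
$x_n'\ge\Lambda^{-2}/3$, so $x_n\in D'$. Otherwise $x_k''\ge1/3$, and he
plays $u=0$ until stage $N_i$. For $\Lambda k\le n\le\Lambda^2k$ we then
have $x_n'+x_n''\le\Lambda^{-1}$ and $x_n''\ge\Lambda^{-2}/3$, so
$x_n\in D''$.
\end{proof}

\begin{lemma}
\label{exadv}
The adversary has a fixed sequence of actions under which, whatever the
player does, $\{n:x_n\in D_\rho\}$ has upper logarithmic density at most
$19/20$.
\end{lemma}

\begin{proof}
Phase $j$ consists of the stages $\Lambda^{5j}\le n<\Lambda^{5j+5}$. Its
\emph{tail} consists of those with $n\ge\Lambda^{5j+4}$. The adversary
plays $v=1$ in even phases and $v=0$ in odd phases. In the tail of an
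even phase $x_n''\le\Lambda^{-4}$, so $x_n\notin D''_\rho$. In the tail
of an odd phase $x_n'\le\Lambda^{-4}$, so $x_n\notin D'_\rho$.

Consider an even phase together with the next one. Their re--scaled
length is $10\log\Lambda+o(1)$. If one of the two tails contains no visit
to $D_\rho$, then a time $\log\Lambda-o(1)$ is spent outside $D_\rho$.
Otherwise the two phases contain consecutive visits $k<l$ to $D_\rho$
with $x_k\in D'_\rho$ and $x_l\in D''_\rho$. Then $x_k'+x_k''\ge1/3$ and
$x_l'+x_l''\le2/\Lambda$. Since $n(x_n'+x_n'')$ is nondecreasing, we get
$l/k\ge\Lambda/6\ge\sqrt\Lambda$. In either case a time of at least
$\frac12\log\Lambda-o(1)$ is spent outside $D_\rho$.
\end{proof}

The stages in Lemma~\ref{explayer} have logarithmic density
$\log\Lambda/\log(3\Lambda^2)\ge1/3$. So $1/3\le\alpha_D\le19/20$, and
intermediate values of $\alpha_D$ occur even with a single state.

\begin{theorem}
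\label{sharp}
For every $\omega>0$ there are a $2\times2$ repeated game and a Lipschitz
function of the running average which has no uniform value for the
averages $A_N^\omega$. This remains so if only one of the requirements
(\ref{sec1}) and (\ref{sec2}) is imposed.
\end{theorem}

\begin{proof}
Choose $\Lambda\ge36$ with $\Lambda^{-\omega}<1/40$, and let
$g_n:=f_\rho(x_n)$. Recall that $\one_D\le f_\rho\le\one_{D_\rho}$. By
Lemma~\ref{explayer}, the player can ensure $A_{N_i}^\omega[g]\ge39/40$
for all large $i$. So the adversary cannot secure less than $39/40$ in
either sense.

The ratio $a_n/(n+1)^{\omega-1}$ is decreasing. Summation by parts
therefore writes $A_{0,N}[g]$ as a convex combination of
$A_1^\omega[g],\dots,A_N^\omega[g]$, in which the weight of each fixed
term tends to zero. Hence
$\liminf_NA_N^\omega[g]\le\limsup_NA_{0,N}[g]$ for every bounded
sequence. Apply this to $(g_n)$ and to $(\E g_n)$, with the adversary
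playing as in Lemma~\ref{exadv}. Using Fatou's lemma in the second case,
we get
\[
\liminf_NA_N^\omega[g]\le19/20,\qquad\liminf_N\E A_N^\omega[g]\le19/20 .
\]
So the player cannot secure more than $19/20$ in either sense.
\end{proof}

\section{Conclusion}
\label{conclusion}

In logarithmic time, every continuous function of the running average
reward of a finite, fully observed controlled Markov chain has a uniform
value. The following questions are not settled here.

\emph{Approachability without irreducibility.}\ \ An approachable target
always has $\alpha_D=1$, by Corollary~\ref{targets}(b). We have proved
the converse only under Assumption~\ref{ergodic}. It would be useful to
know for which kernels it holds.

\emph{Complexity.}\ \ Corollary~\ref{compute} relies on quantifier
elimination in a large sampled game and is not a practical algorithm. It
also gives $\alpha_D$ only as a decreasing limit of computable numbers,
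with no rate of convergence.

\emph{Intermediate time scales.}\ \ There is room between the weights
$1/n$ and $n^{\omega-1}$. The exact class of weights for which
Theorem~\ref{main} holds in all finite chains remains to be found.

\emph{Self--interacting chains.}\ \ Lemma~\ref{transfer} uses the fact
that $x_n$ enters the payoff but not the kernel. If the kernel depends on
$x_n$, a sampling error changes the law of the chain, and a different
argument would be needed.

\end{document}
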